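# Copula Estimation for High-Dimensional Mixed Insurance Claim Data: When a Sample Size Linear in the Dimension Suffices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Insurance claims have a point mass at zero, which hides part of the copula that links them. The existing nonparametric copula estimator for such data keeps only those policyholders whose $d$ probabilities of zero are all small, so it can require a sample size $n$ that is exponential in $d$. In this article, we show that this loss is avoidable. Suppose that the margins are known and that the logits of the probabilities of zero are sums of arbitrarily dependent, uniformly tight terms and independent, identically distributed terms that are unbounded below. Then an arbitrary copula can be estimated uniformly on the unit cube if and only if $d/n\to0$, exactly as for data without zeros. When the probabilities of zero are conditionally iid with a bounded density, and $d\le n$ is at least polylogarithmic in $n$, we determine the minimax rate on $[m,1]^d$ up to logarithmic factors in $n/d$. In the iid case the rate is $(d/n)^{\min\{1,\,q/(1-q)\}/2}$, where $q$ is the chance that a probability of zero is at most $m$. There is thus a phase transition at the median probability of zero. One estimator attains all these rates without knowing the covariate distribution, although in general it requires an exponential search. It comes with a finite sample confidence band and goodness-of-fit test, and it accommodates independently fitted margins at an explicit cost.

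## KEYWORDS

Copula regression; Curse of dimensionality; Minimax rate; Multivariate censoring; Population recovery; Zero-inflation

## 1. Introduction

An insurer that records claims by coverage, peril, and year soon has dozens of outcomes for each policyholder. Their dependence drives the capital that the insurer must hold, so a dependence model needs to be checked against a nonparametric benchmark. Such a benchmark is hard to construct because most of the outcomes are zero.

The usual model links regression margins through a copula $C$ (Sklar 1959) that does not change with the covariates $X$:

$$
\Pr(Y_1\le y_1,\dots,Y_d\le y_d\mid X)=C\big(F_1(y_1|X),\dots,F_d(y_d|X)\big). \tag{1}
$$

Yang (2022) introduced a consistent nonparametric estimator for this model, the partial empirical copula, and proved its weak convergence in the bivariate case. To estimate $C(s)$, it retains the policyholders whose probabilities of zero satisfy $p_j(X)\le s_j$ for every $j$. In simulations with many zeros, its mean integrated squared error nearly doubled from two dimensions to three. Yang interpreted this as a curse of dimensionality, and left formal goodness-of-fit testing open.

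The difficulty is severe. If the events $p_j(X)\le s_j$ are independent and have probability $q<1$, the retained sample has expected size $nq^d$. It is typically empty once $d$ exceeds a multiple of $\log n$. The related theory for multivariate censored data (Dabrowska 1988; van der Laan 1996) also keeps the dimension fixed. The recent tail estimator of Bladt (2026) applies in any fixed dimension, but its rate is again set by the number of observations at risk in all coordinates jointly.

In this article, we ask what any method can learn from such data, with no smoothness or structural condition on $C$. We obtain three results.

First, with known margins, $d/n\to0$ is necessary and sufficient for uniform consistency on the whole cube (Corollary 2.2). This requires each linear predictor of the probability of zero to contain an iid coverage-specific term that is unbounded below. The remaining terms need only be uniformly tight, and may depend on one another arbitrarily. The proportion of zeros can be any fixed number below one.

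Second, for conditionally iid probabilities of zero, under a density bound and for $d$ at least polylogarithmic in $n$, we find the minimax rate on $[m,1]^d$ up to logarithmic factors in $n/d$ (Corollary 2.1). The zeros enter the rate through a single Laplace transform.

Third, we give a finite sample confidence band, and hence a goodness-of-fit test, for every covariate distribution (Theorem 2.1). The margins must be known, or fitted independently with a known error bound.

The closest earlier mathematics is lossy population recovery. There one estimates the probabilities of binary strings whose bits are retained independently with a common probability $q$ (Dvir et al. 2012; Moitra and Saks 2013). Polyanskiy, Suresh, and Wu (2017) found the exponent $q/(1-q)$ and the transition at $q=1/2$ for that problem; see also De, O'Donnell, and Servedio (2017) and Polyanskiy and Wu (2019). From this literature we borrow the weighting of counts, convex duality, the three-lines argument, and its exponential extremal function. For independent erasures at a known rate, those results and a union bound over a grid would already give an upper bound with our exponent, with $d\log(nd)$ in place of $d$. The new parts are the treatment of unknown and dependent patterns of zeros, the rate when $q$ varies across policyholders, the exact threshold $d=o(n)$, and a lower bound that is joint in $d$ and $n$.

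Section 2 presents the estimator and the theorems. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Marginal Models

Write $[d]=\{1,\dots,d\}$. For $j\in[d]$, the distribution function $F_j(\cdot|x)$ vanishes on the negative axis and is continuous on $[0,\infty)$. The probability of zero is $p_j(x)=F_j(0|x)$. Tweedie and frequency-severity models are of this form.

Model (1) says that $Y_j=F_j^{-1}(U_j|X)$, where $U\sim C$ is independent of $X$. Consequently,

$$
F_j(Y_j|X)=\max\{U_j,\,p_j(X)\}. \tag{2}
$$

We observe iid copies $(X_i,Y_i)$, $i=1,\dots,n$. Given fitted margins $\hat F_j$, let $\hat p_j(x)=\hat F_j(0|x)$, and let $R_{ij}=\hat F_j(Y_{ij}|X_i)$ be the residuals.

**Assumption 2.1.** The $\hat F_j(\cdot|x)$ are nonrandom distribution functions on $[0,\infty)$, and $\sup_y|\hat F_j(y|X)-F_j(y|X)|\le\eta_j$ almost surely. The sum $\eta=\sum_j\eta_j$ is known.

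Margins fitted on an independent sample are covered by conditioning on that sample. They affect our bounds through the effective dimension

$$
D=d+n\eta^2 .
$$

Known margins give $D=d$. Errors $\eta_j$ of the parametric order $n^{-1/2}$ give $D$ of order $d^2$.

### 2.2. Nonparametric Copula Estimation

Fix a region $V=\prod_j[m_j,1]$ in the unit cube, and define the *visible set* of policyholder $i$ as

$$
S_i=\{j:\hat p_j(X_i)\le m_j\}.
$$

With known margins and $s\in V$, Equation (2) shows that we can tell whether $U_{ij}>s_j$ for every $j\in S_i$. The target $C(s)$ is the probability that no coordinate, visible or not, has such an exceedance.

A *rule* $(T,g)$ consists of subsets $T_i\subseteq S_i$ and weights $g_i:\{0,\dots,d\}\to\mathbb R$. It may depend on the covariates and on independent randomization, but not on the claims. The associated *exceedance count estimator* is

$$
\hat C(s)=\sum_{i=1}^n g_i\big(N_i(s)\big),\qquad N_i(s)=\#\{j\in T_i:R_{ij}>s_j\},\qquad s\in V. \tag{3}
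$$

At the corner $(m_1,\dots,m_d)$, the partial empirical copula is the special case in which $T_i=S_i$ and $g_i(k)$ is proportional to $1(k=0,\ S_i=[d])$.

Signed weights allow the other policyholders to contribute. For example, as used by Dvir et al. (2012),

$$
E\,(1-1/q)^{\mathrm{Bin}(v,q)}=1(v=0), \tag{4}
$$

with $0^0=1$. Identity (4) needs independent visibility. We pass from $S_i$ to $T_i$ because discarding some visible coordinates can restore that independence.

Both $T$ and $g$ can be chosen from the covariates alone. Put $a_k=\{\log_2(k+2)\}^{1/2}$ and

$$
b(T,g)=\max_{B\subseteq[d]}\Big|\sum_{i=1}^n g_i(|B\cap T_i|)-1(B=\emptyset)\Big|,\qquad
\|g\|=\sum_{k=0}^d a_k\Big\{\sum_{i=1}^n g_i(k)^2\Big\}^{1/2}.
$$

With $K_0$ the universal constant fixed in Appendix A.1, let

$$
r(T,g)=b(T,g)+K_0\sqrt D\,\|g\|. \tag{5}
$$

The *proposed estimator* is (3) with a rule that minimizes (5), and $\hat r$ denotes the minimum. A minimizer exists because there are finitely many choices of $T$, and (5) is continuous and coercive in $g$. Balancing worst-case bias against noise in this way follows Donoho (1994).

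### 2.3. Finite Sample Results

Throughout, $K$ and $c$ are positive universal constants whose values may change, and $\|\cdot\|_V$ is the supremum norm on $V$.

**Theorem 2.1.** *Under Assumption 2.1, for every copula $C$, every rule, and every $\alpha\in(0,1)$, conditionally on the covariates and the rule,*

$$
E\|\hat C-C\|_V\le r(T,g),\qquad
\Pr\Big\{\|\hat C-C\|_V>r(T,g)+\|g\|\sqrt{2\log(1/\alpha)}\Big\}\le\alpha .
$$

*The region $V$ may depend on the covariates.*

For the proposed estimator, this gives a simultaneous band of half-width at most $\hat r\,[1+\{\log(1/\alpha)/D\}^{1/2}]$. To test a family of copulas, reject it when none of its members lies in the band. The level is at most $\alpha$. The conditional power is at least $1-\alpha$ whenever the distance from $C$ to the family exceeds twice the half-width.

To bound the width, we need a condition on the distribution of a generic visible set $S$.

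**Assumption 2.2.** The set $S$ can be coupled with a random variable $\Theta\in[0,1]$ and random sets $Z,G\subseteq[d]$ so that:

1. given $\Theta$, the set $Z$ contains each $j$ independently with probability $\Theta$;
2. $G$ is independent of $(\Theta,Z)$, and $\Pr(j\notin G)\le\delta$ for every $j$;
3. $G\cap Z\subseteq S$.

None of $\Theta$, $Z$, and $G$ has to be observed. The dependence within $G$ is unrestricted, and so is the way in which $S$ extends $G\cap Z$. Section 3.1 gives examples.

Let $\Omega=(1-\Theta)/\Theta\in[0,\infty]$ be the odds that a coordinate is hidden. For $L,\tau>0$, define

$$
M(L)=E\,e^{-2L\Omega},\qquad
\rho(\tau)=\sup_{L>0}\,e^{-L}\min\Big\{1,\sqrt{\tau/M(L)}\Big\},\qquad
\ell(\tau)=\log(e+1/\tau), \tag{6}
$$

with $\tau/0=\infty$. Put $\kappa(q)=\min\{1,q/(1-q)\}$. If $\Theta\equiv q>0$ and $\tau\le1$, direct maximization gives $\rho(\tau)=\tau^{\kappa(q)/2}$. If $\Pr(\Theta\ge q)\ge w>0$, then $M(L)\ge we^{-2L(1-q)/q}$, and therefore

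$$
\rho(\tau)\le(\tau/w)^{\kappa(q)/2}. \tag{7}
$$

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, for all $n$, $d$, and $C$, the proposed estimator satisfies*

$$
E\|\hat C-C\|_V\le E\hat r\le\delta+K\,\ell(D/n)^3\,\rho(D/n).
$$

*If $w=\Pr(\Theta\ge q)>0$ for some $q>1/2$, then also $E\hat r\le\delta+K_q\sqrt{D/(nw)}$, where $K_q$ depends only on $q$.*

The estimator does not use the coupling, so it attains the best bound over all couplings.

### 2.4. Minimax Results

Now let $V=[m,1]^d$ with $0<m<1$, and define

$$
\mathcal R_{n,d}=\inf_{\tilde C}\ \sup_C\ E\|\tilde C-C\|_V .
$$

The supremum is over all copulas. The infimum is over all estimators, which may use the true margins and the distribution of $X$.

**Assumption 2.3.** Given some random element $W$, the variables $p_1(X),\dots,p_d(X)$ are independent. For some $\Theta=\Theta(W)\in[0,1]$ and a constant $\Lambda\ge0$,

$$
\Pr\{p_j(X)\le m+h\mid W\}\le\Theta+\Lambda h\qquad\text{for all } j\in[d],\ h>0 .
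$$

**Theorem 2.3.** *Write $\ell=\ell(d/n)$.*

*(a) Suppose that Assumption 2.3 holds, with $\rho$ defined from its $\Theta$, and that*

$$
d\ge K\{\Lambda+(1-m)^{-1}\}\,\ell^5. \tag{8}
$$

*Then $\mathcal R_{n,d}\ge c\,m\,\ell^{-4}\rho(d/n)$.*

*(b) For every covariate distribution, if $d\ge K/(1-m)$, then $\mathcal R_{n,d}\ge c\,m\min\{1,\sqrt{d/n}\}$.*

The two theorems match for conditionally iid probabilities of zero.

**Corollary 2.1.** *Let the margins be known. Suppose that the $p_j(X)$ are iid given $W$, that $\Pr\{m<p_1(X)\le m+h\mid W\}\le\Lambda h$ for all $h>0$, and that (8) holds. With $\Theta=\Pr\{p_1(X)\le m\mid W\}$,*

$$
c\,m\,\ell^{-4}\rho(d/n)\le\mathcal R_{n,d}\le K\ell^3\rho(d/n),
$$

*and the proposed estimator attains the upper bound. In particular, suppose that the $p_j(X)$ are iid, $q=\Pr\{p_1(X)\le m\}>0$, and $d\le n$.*

- *If $q>1/2$, then $\mathcal R_{n,d}$ equals $\sqrt{d/n}$ up to constants depending on $m$ and $q$.*
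- *If $q\le1/2$, then $\mathcal R_{n,d}$ equals $(d/n)^{q/\{2(1-q)\}}$ up to such constants and powers of $\ell$.*

Above the median probability of zero, the zeros thus cost only a constant factor. Below it, they change the exponent. One might have expected the rate $\sqrt{d/n}+n^{-\kappa(q)/2}$, which adds the price of the dimension to the price of the zeros. Theorem 2.3 rules this out: in terms of sample size, the two prices multiply.

Finally, consider the whole cube. Compute $\hat r=\hat r(m)$ for $m\in\{1/n,2/n,\dots,1\}$, and let $\hat m$ minimize $m+\hat r(m)$. Let $\hat C^*$ equal the proposed estimator on $[\hat m,1]^d$ and zero elsewhere.

**Corollary 2.2.** *Let $d=d_n$. Suppose that $(\operatorname{logit}p_j(X))_{j\le d}$ has the law of $(W_j+\xi_j)_{j\le d}$, where*

- *the $\xi_j$ are iid, independent of $(W_j)_{j\le d}$, with a fixed law that is unbounded below;*
- *the $W_j$ are arbitrarily dependent, and $\sup_{n,j}\Pr(W_j>y)\to0$ as $y\to\infty$.*

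*If Assumption 2.1 holds with $\eta\to0$, and $d/n\to0$, then*

$$
\sup_C\ E\sup_{s\in[0,1]^d}|\hat C^*(s)-C(s)|\longrightarrow0 .
$$

*If $d/n\not\to0$, no estimator has this property, even with known margins.*

The condition covers Gaussian linear predictors with bounded means and variances whose covariance matrix has its smallest eigenvalue bounded away from zero. Some condition of this kind is needed. If $d=2$ and $p_1(X)+p_2(X)=1$, the copula can be altered on $(0,1/2)^2$ without changing the law of the data.

## 3. Examples

In this section the margins are known.

### 3.1. Covariate Distributions

Every covariate distribution satisfies Assumption 2.2 with $\Theta=1(S=[d])$ and $\delta=0$. Theorem 2.2 then gives the bound $K[d/\{n\Pr(S=[d])\}]^{1/2}$, which reflects the sample size available to the partial empirical copula. Two other choices can be exponentially better.

- If the $p_j(X)$ are independent given shared characteristics $W$, such as entity type, take $\Theta=\min_j\Pr\{p_j(X)\le m_j\mid W\}$ and $\delta=0$.
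- If $\Pr\{p_j(X)\le m_j\mid p_1(X),\dots,p_{j-1}(X)\}\ge q$ for all $j$, sequential coupling gives $\Theta\equiv q$ and $\delta=0$.

### 3.2. The Proportion of Zeros

The simulations of Yang (2022) use $\operatorname{logit}p_j=\beta_0-X_{j1}-2X_{j2}$, with independent $X_{j1}\sim\text{Bernoulli}(0.7)$ and $X_{j2}\sim N(0,1)$. Extend this design to $d$ coverages with independent covariates, and take $m=1/2$. Then $q=0.7\,\Phi\{(1-\beta_0)/2\}+0.3\,\Phi(-\beta_0/2)$, where $\Phi$ is the standard normal distribution function. Table 1 is calculated from this model and Corollary 2.1; it is not simulated.

**Table 1.** Fraction $q^d$ retained by the partial empirical copula at the corner of $[1/2,1]^d$, and minimax rate under (8) with $d\le n$.

| Scenario | $\beta_0$ | Median of $p_j$ | $q$ | $q^d$ at $d=20$ | Minimax rate |
|---|---|---|---|---|---|
| Few zeros | $-2$ | 0.06 | 0.906 | 0.14 | $(d/n)^{1/2}$ |
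| Moderate zeros | $0$ | 0.33 | 0.634 | $1.1\times10^{-4}$ | $(d/n)^{1/2}$ |
| Many zeros | $2$ | 0.79 | 0.264 | $2.6\times10^{-12}$ | about $(d/n)^{0.18}$ |

Formula (6) also shows that different groups of policyholders reinforce each other. Suppose that $\Theta=1$ with probability $w$ and that $\Theta=q\in(0,1/2)$ otherwise. Then $M(L)$ is within a factor of two of $\max\{w,e^{-2L(1-q)/q}\}$. For $d\le nw$, it follows that $\rho(d/n)$ is within a factor $\sqrt2$ of

$$
\big\{d/(n\,w^{1-\kappa(q)})\big\}^{1/2}.
$$

The second group cannot support a square-root rate by itself. Yet it raises the effective sample size from $nw$ to $nw^{1-\kappa(q)}$, up to logarithmic factors.

### 3.3. Computation

Direct minimization of (5) takes exponential time. When $\Theta\equiv q$ and the sets $G_i\cap Z_i$ are available, no search is needed. The proof of Theorem 2.2 applies to the rule $T_i=G_i\cap Z_i$, with common weights from one linear program of size $O(d)$. For $q>1/2$, the estimator is simply

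$$
\hat C(s)=\frac1n\sum_{i=1}^n(1-1/q)^{N_i(s)}.
$$

Suitable sets are easy to construct when the $p_j(X)$ are independent, with unknown laws satisfying $\Pr\{p_j(X)\le m_j\}\ge q'>q$. For each $j$, draw an independent $\mathrm{Bin}(n,q)$ count. Put $j$ in $T_i$ for that many policyholders, choosing those with the smallest $p_j(X_i)$ and breaking ties at random. By exchangeability, the indicators $1(j\in T_i)$ are iid Bernoulli$(q)$. By Hoeffding's inequality, $T_i\subseteq S_i$ for all $i$ except with probability at most $d\exp\{-n(q'-q)^2\}$.

## 4. Conclusions

This article studied how many policyholders are needed to learn an unrestricted copula from mixed claims. With known margins, and covariates that vary separately across coverages in the sense of Corollary 2.2, the number is linear in the dimension at any fixed accuracy. The zeros determine how that number depends on the accuracy, and formula (6) describes this dependence for conditionally iid designs.

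When $\eta=0$, the proofs of Theorems 2.1 and 2.2 do not use uniformity of the margins. They therefore apply to any multivariate distribution function under independent censoring with recorded censoring times, or with coordinates missing completely at random.

Several questions remain open. Our bounds differ by powers of $\ell$ outside the square-root regime, and the constant in the confidence band is conservative. We have no polynomial-time method for a general unknown design. With margins fitted at the parametric rate, our consistency guarantee requires $d=o(\sqrt n)$, and we have not shown that this is necessary.

## Appendix: Proofs

### A.1. Proof of Theorem 2.1

**Lemma A.1.** *For each integer $k\ge0$, the class of sets $\{u\in\mathbb R^d:\#\{j:u_j>s_j\}\le k\}$, $s\in\mathbb R^d$, has VC dimension at most $5d\,a_k^2$.*

*Proof.* Suppose that $N$ points are shattered. Order them by decreasing $j$th coordinate, breaking ties in a fixed way, and let $E_j(t)$ consist of the first $t$. For any $s$, the points with $u_j>s_j$ form a set $E_j(t_j)$. The vector $(t_1,\dots,t_d)$ determines the subset $P$ that $s$ picks out, and

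$$
\sum_j|P\cap E_j(t_j)|\le kN .
$$

Now let $P$ be a uniformly random subset of the points. Then $t-3|P\cap E_j(t)|$, $t=0,\dots,N$, is a random walk with equally likely steps $+1$ and $-2$. Let $H_j$ be its maximum. Raising $3/2$ to the power of the walk gives a supermartingale, since $(3/2+4/9)/2<1$. Hence $\Pr(H_j\ge y)\le(2/3)^y$ and $EH_j\le2$.

By Markov's inequality, at least half of all subsets $P$ satisfy $\sum_jH_j\le4d$. Each of them is picked out by a vector with $\sum_jt_j\le3kN+4d$. Counting these vectors gives, with $y=N/d$,

$$
2^{N-1}\le\binom{3kN+5d}{d}\le\{e(3ky+5)\}^d,\qquad\text{so}\qquad 2^y\le2e(3ky+5).
$$

The ratio $2^y/(3ky+5)$ increases for $y\ge5$. At $y=5\log_2(k+2)\le5(k+1)$ it already exceeds $2e$, because $(k+2)^5>2e\{15k(k+1)+5\}$. ∎

We use the following chaining bound. There is a universal $K_1$ such that, for a class $\mathcal A$ of VC dimension at most $\nu$, where $\nu\ge1$, points $z_i$, real numbers $c_i$, and independent random signs $\varepsilon_i$,

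$$
E\sup_{A\in\mathcal A}\Big|\sum_i\varepsilon_ic_i1_A(z_i)\Big|\le K_1\Big(\nu\sum_ic_i^2\Big)^{1/2}. \tag{A.1}
$$

It follows from van der Vaart and Wellner (1996, Theorem 2.6.4 and Corollary 2.2.8), applied to the probability measure with masses proportional to $c_i^2$. Set $K_0=9K_1+4$, and condition on the covariates and the rule.

*Bias.* Fix $s\in V$ and let $B_i=\{j:U_{ij}>s_j\}$. These sets have a common law, and $\Pr(B_1=\emptyset)=C(s)$. Therefore

$$
\Big|\sum_iEg_i(|B_i\cap T_i|)-C(s)\Big|=\Big|E\Big\{\sum_ig_i(|B_1\cap T_i|)-1(B_1=\emptyset)\Big\}\Big|\le b(T,g).
$$

Let $j\in T_i$. If $Y_{ij}>0$, then $|R_{ij}-U_{ij}|\le\eta_j$ by (2). If $Y_{ij}=0$, then $R_{ij}\le s_j$ and $U_{ij}\le p_j(X_i)\le s_j+\eta_j$. In both cases, $1(R_{ij}>s_j)$ and $1(U_{ij}>s_j)$ can differ only if $|U_{ij}-s_j|\le\eta_j$. Thus $N_i(s)\ne|B_i\cap T_i|$ with probability at most $2\eta$. Since $\sum_i\max_kg_i(k)^2\le\|g\|^2$,

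$$
|E\hat C(s)-C(s)|\le b(T,g)+4\eta\sum_i\max_k|g_i(k)|\le b(T,g)+4\eta\sqrt n\,\|g\|.
$$

*Fluctuation.* Replace $R_{ij}$ by $-1$ when $j\notin T_i$. Then $\{N_i(s)\le k\}$ is the event that the modified residual vector lies in a set from Lemma A.1. Write

$$
g_i(N_i(s))=\sum_kg_i(k)\big[1\{N_i(s)\le k\}-1\{N_i(s)\le k-1\}\big].
$$

Symmetrization and (A.1), applied term by term, give $E\|\hat C-E\hat C\|_V\le4K_1\sqrt{5d}\,\|g\|$. Adding the bias proves the first assertion.

Changing $U_i$ changes $\|\hat C-C\|_V$ by at most $2\max_k|g_i(k)|$. The bounded differences inequality (Boucheron, Lugosi, and Massart 2013, Theorem 6.2) bounds the probability of exceeding the mean by more than $y$ by $\exp\{-y^2/(2\|g\|^2)\}$. This proves the second assertion. ∎

### A.2. Proof of Theorem 2.2

For weights $g_\theta(k)$, $0\le k\le d$, that are square integrable under the law of $\Theta$, define

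$$
\phi_g(v)=Eg_\Theta\{\mathrm{Bin}(v,\Theta)\},\qquad
\beta(g)=\max_{0\le v\le d}|\phi_g(v)-1(v=0)|,\qquad
|g|_*=\sum_{k=0}^da_k\{Eg_\Theta(k)^2\}^{1/2}.
$$

**Lemma A.2.** *For every $\tau>0$, $\ \inf_g\{\beta(g)+\sqrt\tau\,|g|_*\}\le84\,\ell(\tau)^3\rho(\tau)$.*

*Proof. Step 1: duality.* For $\Delta\in\mathbb R^{d+1}$, put $f(z)=\sum_{v=0}^d\Delta_vz^v$, and define $\Delta_k(\theta)$ by

$$
f(1-\theta+\theta z)=\sum_k\Delta_k(\theta)z^k .
$$

Thus $\Delta_k(\theta)=\sum_v\Delta_v\Pr\{\mathrm{Bin}(v,\theta)=k\}$. The objective is the maximum, over $\sum_v|\Delta_v|\le1$, of

$$
f(0)-\sum_kE\{g_\Theta(k)\Delta_k(\Theta)\}+\sqrt\tau\,|g|_* .
$$

This expression is convex and continuous in $g$, and affine in $\Delta$ on a compact convex set. By the minimax theorem (Sion 1958), the infimum and maximum can be exchanged. The infimum over $g$ equals $f(0)$ if

$$
\{E\Delta_k(\Theta)^2\}^{1/2}\le a_k\sqrt\tau\qquad\text{for all }k, \tag{A.2}
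$$

and equals $-\infty$ otherwise. It therefore suffices to bound $f(0)$ for a polynomial that satisfies (A.2) and has $|f|\le1$ on the unit disc. We may assume that $f(0)>0$.

*Step 2: $f$ is small on certain discs.* Write $\ell=\ell(\tau)$ and $\gamma=1/(4\ell^2)$. Let $\Gamma(\theta)=\sum_k|\Delta_k(\theta)|(1-\gamma)^k$. This bounds $|f|$ on the disc with center $1-\theta$ and radius $\theta(1-\gamma)$. By (A.2) and the inequalities of Minkowski and Jensen,

$$
\{E\Gamma(\Theta)^2\}^{1/2}\le\sqrt\tau\sum_{k\ge0}a_k(1-\gamma)^k\le\frac{\sqrt\tau}{\gamma}\{\log_2(2+1/\gamma)\}^{1/2}\le8\ell^3\sqrt\tau. \tag{A.3}
$$

*Step 3: a supporting line.* For $y\ge0$, let $\mathbb D_y$ be the closed disc with center $y/(1+y)$ and radius $1/(1+y)$. Put

$$
\psi(y)=\log\max_{z\in\mathbb D_y}|f\{(1-\gamma)z\}|.
$$

The map $\zeta\mapsto(\zeta-1)/(\zeta+1)$ takes the line $\operatorname{Re}\zeta=y$ onto $\partial\mathbb D_y\setminus\{1\}$. The maximum principle and Hadamard's three-lines theorem show that $\psi$ is convex. It is nonincreasing because the discs are nested. Also, $\psi(0)\le0$ and $\psi(1)\ge\log f(0)$.

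Let $-L_0\le0$ be a subgradient of $\psi$ at $1$. Put $t=e^{\psi(1)+L_0}$ and $L=L_0+1$. Then

$$
t\le e^{\psi(0)}\le1,\qquad f(0)\le e\,t\,e^{-L},\qquad e^{\psi(y)}\ge te^{-Ly}\quad(y\ge0). \tag{A.4}
$$

If $M(L)\le\tau$, this gives $f(0)\le e\rho(\tau)$, and we are done. Suppose that $M(L)>\tau$.

*Step 4: averaging over $\Theta$.* Let $\mathcal E=\{L\Omega\le\ell\}$. Since $e^{-2\ell}\le\tau/e$,

$$
E(e^{-2L\Omega};\mathcal E)\ge M(L)-e^{-2\ell}\ge M(L)/2 .
$$

On $\mathcal E$ we have $\Theta\ge1/(2\ell)$, and so $\Theta-\gamma\ge1/(4\ell)$. Put $y=(1-\Theta)/(\Theta-\gamma)$. Then

$$
L(y-\Omega)=\frac{L\Omega\gamma}{\Theta-\gamma}\le1 .
$$

The disc $(1-\gamma)\mathbb D_y$ has center $1-\Theta$ and radius $\Theta-\gamma\le\Theta(1-\gamma)$. Hence $\Gamma(\Theta)\ge e^{\psi(y)}\ge te^{-1}e^{-L\Omega}$ on $\mathcal E$. Comparison with (A.3) yields

$$
t\le8\sqrt2\,e\,\ell^3\sqrt{\tau/M(L)} .
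$$

By (A.4), $f(0)\le8\sqrt2\,e^2\ell^3\rho(\tau)\le84\,\ell^3\rho(\tau)$. ∎

We now prove the theorem. Its first inequality follows from Theorem 2.1. Since $\hat r$ is a function of $S_1,\dots,S_n$, we may bound its mean on a space carrying iid copies $(S_i,\Theta_i,Z_i,G_i)$ of the coupling. For fixed weights $g_\theta$, consider

$$
T_i=G_i\cap Z_i,\qquad g_i=g_{\Theta_i}/n .
$$

This is one of the candidates in the minimization of (5). By Jensen's inequality, its expected norm is at most $|g|_*/\sqrt n$.

For each $B\subseteq[d]$, the variables $g_{\Theta_i}(|B\cap T_i|)$ are iid. Their mean is $E\phi_g(|B\cap G|)$, because $G$ is independent of $(\Theta,Z)$. If $B\ne\emptyset$, then $\Pr(B\cap G=\emptyset)\le\delta$. The mean is therefore within $\beta(g)+\delta$ of $1(B=\emptyset)$.

By symmetrization and the sub-Gaussian maximal inequality over the $2^d$ sets $B$, the expected largest deviation of the sample averages from their means is at most

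$$
\frac2n\sqrt{2\log2^{d+1}}\;E\Big\{\sum_i\sum_kg_{\Theta_i}(k)^2\Big\}^{1/2}\le4\sqrt{d/n}\;|g|_* .
$$

Consequently,

$$
E\hat r\le\delta+\beta(g)+(4+K_0)\sqrt{D/n}\;|g|_* .
$$

Lemma A.2 with $\tau=D/n$ gives the general bound. For the last assertion, take $g_\theta(k)=w^{-1}1(\theta\ge q)(1-1/\theta)^k$. Then $\beta(g)=0$ by (4), and $|g|_*\le w^{-1/2}\sum_{k\ge0}a_k\{(1-q)/q\}^k$. The series converges for $q>1/2$. ∎

### A.3. Proof of Theorem 2.3

We construct exponentially many copulas. Each carries a nearly invisible perturbation on a different large set of coordinates.

**Lemma A.3.** *Let $\gamma,t\in(0,1]$, $L>0$, and $h=4/(\gamma d)$. Suppose that $\gamma d\ge128$ and $h\le1-m$. Put $S^+=\{j:p_j(X)<m+h\}$ and $u_A=|A\cap S^+|/|A|$. If*

$$
t^2\,E\exp\Big\{-2L\,\frac{1-u_A}{u_A+\gamma}\Big\}\le\frac{9d}{n} \tag{A.5}
$$

*for every $A\subseteq[d]$ with $|A|\ge3d/4$, then $\mathcal R_{n,d}\ge c\,m\,\gamma^2\,t\,e^{-L}$.*

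*Proof. Step 1: the index set.* Let $k_0=\lfloor\gamma d/4\rfloor$, so that $k_0\ge\max(32,\gamma d/8)$. Fix $k_0$ disjoint pairs of coordinates, and consider the sets $A$ obtained from $[d]$ by deleting one member of each pair. The Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) gives a family $\mathcal F$ of at least $2^{k_0/8}$ such sets, with $|A'\setminus A|\ge k_0/8$ for distinct members.

Put $a=|A|/d$, $z_0=1-1/|A|$, and $\lambda=1-\gamma/4$. These do not depend on $A$, and $\lambda a\ge1-\gamma/2\ge1/(1+\gamma)$.

*Step 2: laws on sequences.* For $|z|<1+\gamma$, define

$$
f(z)=\frac{t(1-\lambda)}{270}\,(1-z)(z_0-z)\exp\Big\{-L\,\frac{1+\gamma+z}{1+\gamma-z}\Big\}=\sum_{k\ge0}\Delta_kz^k .
$$

On this disc $|f|\le t(1-\lambda)/30$. Cauchy's estimate gives $|\Delta_k|\le(1-\lambda)(\lambda a)^k$.

Let $P_0$ be the law on finite sequences from $[d]$ that gives mass $(1-\lambda)(\lambda/d)^k$ to each sequence of length $k\ge0$. Obtain $P_A$ by adding $\Delta_k|A|^{-k}$ to the mass of each sequence in $A^k$. The bound on $\Delta_k$ keeps all masses nonnegative, and $f(1)=0$ keeps their total equal to one.

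Under $P_0$, a given coordinate appears in the sequence with some probability $\pi\le\lambda/\{(1-\lambda)d\}\le h$. Under $P_A$ this probability is unchanged. Indeed, the change is zero for $j\notin A$, and it is $f(1)-f(z_0)=0$ for $j\in A$.

*Step 3: copulas.* Generate $U$ from a mixture of two components. With probability $m$, draw a sequence from $P_A$. Given the sequence, take the $U_j$ independent, uniform on $(m,m+h)$ if $j$ appears and uniform on $(0,m)$ otherwise. With probability $1-m$, take the $U_j$ iid on $(0,1)$ with density

$$
\frac{1-(1-\pi)1_{(0,m)}-(m\pi/h)1_{(m,m+h)}}{1-m}.
$$

This is a probability density, and it makes every margin of the mixture uniform. We obtain a copula $C_A$. Define $C_0$ from $P_0$ in the same way.

Let $s^A\in V$ have coordinates $m$ on $A$ and $1$ elsewhere. In the first component, $U\le s^A$ exactly when the sequence avoids $A$. For $A'\ne A$ in $\mathcal F$, put $x=|A'\setminus A|/|A'|\ge\gamma/64$. The formula for $f$ shows that $f(x)\le(1-x)f(0)$. Hence

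$$
C_A(s^A)-C_{A'}(s^A)=m\{f(0)-f(x)\}\ge m\,x\,f(0)\ge c\,m\,\gamma^2\,t\,e^{-L}. \tag{A.6}
$$

*Step 4: information.* Reveal $X$, the mixture component, and, in the first component, the subsequence of entries that lie in $S^+$. The claims can be generated from this information without knowing $A$, because $Y_j=0$ for $j\notin S^+$ in the first component. Thus the Kullback–Leibler divergence of one observation under $C_A$ from one under $C_0$ is at most $E\chi^2$. Here $\chi^2$ is the chi-square divergence between the two laws of the subsequence given $X$.

Fix $X$. Write $u=u_A$, $\sigma=|S^+|/d$, and $\zeta=1-\lambda+\lambda\sigma\le1$. Under $P_0$, a given subsequence in $(S^+)^v$ has probability

$$
\sum_{k\ge v}(1-\lambda)\lambda^k\binom kv d^{-v}(1-\sigma)^{k-v}=(1-\lambda)(\lambda/d)^v\zeta^{-v-1}.
$$

Under $P_A$, each of the $(u|A|)^v$ subsequences in $(A\cap S^+)^v$ receives the additional mass $|A|^{-v}f_v$, where

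$$
f_v=\sum_{k\ge v}\Delta_k\binom kv(1-u)^{k-v}=\frac{f^{(v)}(1-u)}{v!}.
$$

It follows that

$$
\chi^2=\frac{\zeta}{1-\lambda}\sum_{v\ge0}f_v^2\Big(\frac{u\zeta}{\lambda a}\Big)^v .
$$

Since $\sigma\le au+1-a$, we have $\zeta/(\lambda a)\le u+1/(\lambda a)-1\le u+\gamma$. The last sum is therefore at most $\sum_vf_v^2(u+\gamma)^{2v}$. By Parseval's identity, this is at most the supremum of $|f|^2$ on the open disc with center $1-u$ and radius $u+\gamma$.

That disc lies in $|z|<1+\gamma$. On it, $\operatorname{Re}(1+\gamma-z)^{-1}\ge1/\{2(u+\gamma)\}$, and so

$$
\operatorname{Re}\frac{1+\gamma+z}{1+\gamma-z}\ge\frac{1-u}{u+\gamma}.
$$

We conclude that

$$
\chi^2\le\frac{\gamma t^2}{3600}\exp\Big\{-2L\,\frac{1-u}{u+\gamma}\Big\}.
$$

*Step 5: Fano's inequality.* By (A.5), the mutual information $I$ between a uniformly chosen $A\in\mathcal F$ and the sample is at most $\gamma d/400$. Also, $\log|\mathcal F|\ge\max(\gamma d/100,\,4\log2)$. Every guess of $A$ therefore errs with probability at least

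$$
1-\frac{I+\log2}{\log|\mathcal F|}\ge\frac12 .
$$

An estimator whose error is less than half of the separation in (A.6) identifies $A$. The lemma follows. ∎

For part (b) of the theorem, apply the lemma with $\gamma=L=1$ and $t=\min\{1,\sqrt{d/n}\}$.

For part (a), put $\tau=d/n$ and $\gamma=1/(54\ell^2)$. For $K$ large enough, (8) gives

$$
\gamma d\ge128,\qquad h\le1-m,\qquad\Lambda h\le\gamma,\qquad d\gamma^2\ge2\ell .
$$

Fix $L_0\in(0,\ell]$. Set $L=L_0+1\in[1,2\ell]$ and $t=\min\{1,\sqrt{\tau/M(L_0)}\}$. We verify (A.5).

By Assumption 2.3 and Hoeffding's inequality given $W$, we have $u_A\le\Theta+2\gamma$ except with probability at most $e^{-2\ell}$. When this inequality holds,

$$
\frac{1-u_A}{u_A+\gamma}\ge y-1,\qquad\text{where } y=\frac1{\Theta+3\gamma}.
$$

If $L(y-1)\ge\ell$, the exponential in (A.5) is at most $e^{-2\ell}$. Otherwise $y\le Ly\le3\ell$, so that $\Theta=(1-3\gamma y)/y\ge1/(2y)$ and

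$$
L\{\Omega-(y-1)\}=3\gamma Ly/\Theta\le6\gamma Ly^2\le1 .
$$

The exponential is then at most $e^2e^{-2L\Omega}$. Since $M(L)\le M(L_0)$ and $e^{-2\ell}\le\tau/e$, the left side of (A.5) is at most

$$
t^2\{e^2M(L_0)+2e^{-2\ell}\}\le(e^2+2/e)\tau\le9\tau .
$$

Lemma A.3 now gives

$$
\mathcal R_{n,d}\ge c\,m\,\ell^{-4}e^{-L_0}\min\Big\{1,\sqrt{\tau/M(L_0)}\Big\}\qquad\text{for every }L_0\in(0,\ell].
$$

Values $L_0>\ell$ do not affect the supremum in (6). They contribute at most $e^{-\ell}\le\min(1,\tau)$, whereas letting $L_0\downarrow0$ gives at least $\min(1,\sqrt\tau)$. ∎

### A.4. Proofs of the Corollaries

*Corollary 2.1.* Assumption 2.2 holds with $Z=S$, $G=[d]$, and $\delta=0$. Assumption 2.3 holds with the same $\Theta$. Theorems 2.2 and 2.3(a) give the two bounds. In the iid case, $\rho(d/n)=(d/n)^{\kappa(q)/2}$. For $q>1/2$, the last assertion of Theorem 2.2 and Theorem 2.3(b) remove the logarithms. ∎

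*Corollary 2.2.* Since $C(s)\le\min_js_j$, the error of $\hat C^*$ outside $[\hat m,1]^d$ is at most $\hat m$. The choice of $\hat m$ uses only the covariates. By Theorem 2.1, the expected error on the cube is therefore at most $m+E\hat r(m)$ for every $m$ in the grid.

Fix $\epsilon\in(0,1/3)$, and choose $y$ with $\sup_{n,j}\Pr(W_j>y)\le\epsilon$. Define

$$
G=\{j:W_j\le y\},\qquad Z=\{j:\xi_j\le\operatorname{logit}\epsilon-y\},\qquad q=\Pr(\xi_1\le\operatorname{logit}\epsilon-y)>0 .
$$

For large $n$, we have $\eta\le\epsilon$, and the grid contains some $m\in[2\epsilon,3\epsilon]$. If $j\in G\cap Z$, then $p_j(X)\le\epsilon$ and hence $\hat p_j(X)\le m$. So Assumption 2.2 holds with $\Theta\equiv q$ and $\delta=\epsilon$. By Theorem 2.2 and (7), the expected error is at most

$$
4\epsilon+K\,\ell(D/n)^3(D/n)^{\kappa(q)/2},
$$

uniformly in $C$. The second term tends to zero, because $D/n=d/n+\eta^2\to0$ and $q$ does not depend on $n$. As $\epsilon$ is arbitrary, consistency follows.

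Conversely, suppose that $d/n$ is bounded away from zero along a subsequence. Then $d\to\infty$ along it, and Theorem 2.3(b) with $m=1/2$ bounds the minimax risk away from zero. ∎

## References

Bladt, M. (2026), "Statistics of Multivariate Extremes Under Random Censoring," arXiv:2609.37904.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford: Oxford University Press.

Dabrowska, D. M. (1988), "Kaplan–Meier Estimate on the Plane," *The Annals of Statistics*, 16, 1475–1489.

De, A., O'Donnell, R., and Servedio, R. (2017), "Sharp Bounds for Population Recovery," arXiv:1703.01474.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Dvir, Z., Rao, A., Wigderson, A., and Yehudayoff, A. (2012), "Restriction Access," in *Proceedings of the 3rd Innovations in Theoretical Computer Science Conference*, pp. 19–33.

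Moitra, A., and Saks, M. (2013), "A Polynomial Time Algorithm for Lossy Population Recovery," arXiv:1302.1515.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017), "Sample Complexity of Population Recovery," arXiv:1702.05574.

Polyanskiy, Y., and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, With Applications to Estimating the Unseens," arXiv:1902.05616.

Sion, M. (1958), "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Sklar, A. (1959), "Fonctions de Répartition à n Dimensions et Leurs Marges," *Publications de l'Institut de Statistique de l'Université de Paris*, 8, 229–231.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

van der Laan, M. J. (1996), "Efficient Estimation in the Bivariate Censoring Model and Repairing NPMLE," *The Annals of Statistics*, 24, 596–627.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

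Yang, L. (2022), "Nonparametric Copula Estimation for Mixed Insurance Claim Data," *Journal of Business & Economic Statistics*, 40, 537–546 (published online in 2020).
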